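# Uniform Rates in Heteroscedastic Single Index Quantile Regression Are Set by the Caps of the Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christou and Akritas estimate a single index conditional quantile with $d^*$ relevant variables and smoothness $s$ at the uniform rate $(\log n/n)^{s/(2s+d^*)}$. Their fit does not use the index, so one expects that $d^*$ can be reduced to 1. We determine how far it can be reduced when the supremum runs over the whole support.

Suppose that $s\ge1$, the covariate density is bounded above and below on a convex body, and the conditional error densities are bounded above and, near zero, below. If the smaller cap of depth $t$ cut off by the index has probability of order $t^\nu$, the optimal exponent is $s/(2s+\nu)$. On a cube $\nu=d^*$, so their exponent cannot be improved even when the index is known. For every compactly supported design with a bounded density, and almost every index, $d^*$ cannot be reduced below $(d^*+1)/2$. A rounded cube attains this value.

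The upper bounds rest on an oracle inequality that holds up to the boundary, with the index, the smoothness, the design and the heteroscedasticity all unknown.

## 1 Introduction

Least squares describes a response $Y$, given covariates $X=x\in\mathbb R^d$, through its mean. Quantile regression targets the conditional quantile $Q_\tau(Y|x)$, and allows the spread and shape of the errors to vary with $x$. Three models are in common use.

- **Linear:** $Q_\tau(Y|x)=\beta'x$. The rate is parametric, but the form is restrictive.
- **Nonparametric:** $Q_\tau(Y|x)$ has smoothness $s$. Local polynomials attain the uniform rate $(\log n/n)^{s/(2s+d)}$ (Guerre and Sabbah, 2012).
- **Single index:** $Q_\tau(Y|x)=g(\beta'x)$. Only a univariate function is unspecified (Wu, Yu and Yu, 2010; Kong and Xia, 2012).

Christou and Akritas (2016, 2018) study the third model when $\beta$ has $d^*$ nonzero entries. They select variables and then fit a local polynomial in the selected ones. Proposition 1 of their 2016 presentation states that

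$$\sup_{x\in\mathcal X_0}|\hat Q^{VS}_\tau(Y|x)-Q_\tau(Y|x)|=O_p\big((\log n/n)^{s/(2s+d^*)}\big).\tag{1}$$

We take $\mathcal X_0$ to be the support of $X$. The easier case of an interior set is treated in Remark 2.

Earlier work on mean regression suggests that (1) is far from optimal. Gaïffas and Lecué (2007) obtain the one-dimensional rate in $L^2$, even when the density of $\beta'X$ vanishes somewhere. Goldenshluger and Lepski (2009) obtain it in supremum norm, for white noise observed on a set larger than the estimation set. Lepski and Serdyukova (2014) prove a pointwise oracle inequality for $d=2$, identically distributed symmetric errors, and points well inside the support. Serdyukova (2026) gives pointwise lower bounds for several indices.

However, an integrated loss gives little weight to extreme values of the index, and interior results omit them. These values occur in thin caps of the support. For a known index, estimation there is a univariate problem with a degenerate design, whose pointwise rates were found by Gaïffas (2005). We show that the caps also determine the uniform rate when the index is unknown, and we find the best exponent that any bounded, compactly supported covariate density allows.

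The main difficulty is the upper bound. The standard way to compare two indices is to convolve their kernels, which needs room around the point and an estimator linear in the responses. Neither is available here. We use midpoints, which stay in a convex support, together with an $L^2$ argument that tolerates unknown weights.

Section 2 gives the estimator and the results, Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Single Index Quantile Regression

Let $\{Y_i,X_i\}_{i=1}^n$, $n\ge2$, be iid with

$$Y_i=q(X_i)+\epsilon_i,\qquad q(x)=g(\beta'x),\qquad \|\beta\|=1.$$

Put $\mathcal A=\{j:\beta_j\ne0\}$, $d^*=|\mathcal A|$, $\Lambda=\log(nd)$ and $\|f\|_\infty=\sup_{\mathcal X_0}|f|$.

Fix integers $\ell\ge1$ and $1\le\bar k\le d$, and constants $L>0$ and $\kappa\ge1$. Let $m=\min(2\bar k,d)$ and $R=\kappa\sqrt m$. Let $\mathbb B$ be the set of unit vectors with at most $\bar k$ nonzero entries. Let $\mathcal G$ be the set of $L$-Lipschitz functions from $[-R,R]$ to $[-L,L]$.

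- **(A1)** $g\in\mathcal G$ and $\beta\in\mathbb B$.
- **(A2)** For each set $T$ of $m$ coordinates, the support of $X_T$ is a convex body $K_T\subset[-\kappa,\kappa]^T$, on which $X_T$ has a density with values in $[1/\kappa,\kappa]$.
- **(A3)** Given $X=x$, the error has a distribution function $F(\cdot|x)$ with $F(0|x)=\tau$. Its density is at most $\kappa$ everywhere and at least $1/\kappa$ on $[-1/\kappa,1/\kappa]$.

No continuity in $x$ is required of either density. When $d$ is fixed, one may take $\bar k=d$. Unless stated otherwise, the constants $c,C>0$ depend only on $\bar k,\ell,L,\kappa$, and not on $n$ or $d$.

For $1\le s\le\ell+1$ and $r=\lceil s\rceil-1$, let $\mathcal H^s$ consist of the $g\in\mathcal G$ with $|g^{(r)}(u)-g^{(r)}(v)|\le L|u-v|^{s-r}$. Let $\omega_g(h)$ be the largest error of best uniform approximation of $g$ by polynomials of degree at most $\ell$, over intervals of length at most $h$. Then $\omega_g(h)\le Lh^s$ on $\mathcal H^s$. Define

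$$\mu_b(x,h)=P\{|b'(X-x)|\le h\},\qquad \rho_n(x;g,b)=\inf_{h>0}\Big\{\omega_g(h)+\sqrt{\frac{\Lambda}{n\mu_b(x,h)}}\Big\}.$$

Thus $\rho_n(x;g,\beta)$ is the bias–variance benchmark of an oracle who knows the index and the best bandwidth at $x$.

### 2.1 The Proposed Estimator

Let $\mathcal C$ be the class of intersections of at most $m+2$ closed halfspaces whose normals are supported on a common set of $m$ coordinates. Let $N(B)$ count the $X_i$ in $B$, and let $N_b(x,h)$ count those with $|b'(X_i-x)|\le h$.

**Step 1.** Call $(\tilde g,b)\in\mathcal G\times\mathbb B$ *accepted* if

$$\Big|\sum_{i:X_i\in B}\big(I\{Y_i\le\tilde g(b'X_i)\}-\tau\big)\Big|\le(m+2)\sqrt{N(B)\Lambda}\qquad\text{for all }B\in\mathcal C.$$

**Step 2.** Given $x$, choose an accepted pair and $h>0$ for which $\omega_{\tilde g}(h)+\sqrt{\Lambda/N_b(x,h)}$ is at most twice its infimum. Set $\hat Q(x)=\tilde g(b'x)$.

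For variable selection with known $s$, let $\hat{\mathcal A}$ be the support of a sparsest $b$ among the accepted pairs with $\tilde g\in\mathcal H^s$. If no pair is eligible, the output is arbitrary.

**Remark 1.** Step 1 follows the multiscale sign criteria of Davies and Kovac (2001) and Dümbgen and Johns (2004). The choices can be made measurably, by searching countable dense families and rational $h$. Indeed, almost surely no $Y_i$ equals $q(X_i)$, so pairs close to the true pair have the same residual signs.

### 2.2 Main Results

**Theorem 1 (Oracle Property).** *Under (A1)–(A3), with probability at least $1-1/n$,*

$$|\hat Q(x)-q(x)|\le C\rho_n(x;g,\beta)\qquad\text{for all }x\in\mathcal X_0.$$

There is no trimming and no condition on signal strength. The link may even be constant, in which case $\beta$ is not identified.

All lower bounds use the *Gaussian submodel*. There $\epsilon$ is independent of $X$ and normal, with variance one and $\tau$th quantile zero, and the law of $X$ is known. It satisfies (A3) when $\kappa$ is large enough.

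Let $h_n=h_n(x,\beta)$ solve $nh^{2s}\mu_\beta(x,h)=\log n$. For $d\le n$ and $g\in\mathcal H^s$, Theorem 1 bounds the error at $x$ by $Ch_n^s$. This is sharp at every point.

**Theorem 2 (Pointwise Optimality).** *Assume (A2), and let $\beta\in\mathbb B$, $x\in\mathcal X_0$, $h_n\le1$ and $a>0$. There are $c=c(a,s,L)>0$ and $g_1\in\mathcal H^s$ with the following property in the Gaussian submodel with $\beta$ known. If an estimator has error below $ch_n^s$ at $x$ with probability at least $1-n^{-a}$ when $g=0$, then it does so with probability at most $n^{-a/4}$ when $g=g_1$.*

Let $u_-$ and $u_+$ be the smallest and largest values of $\beta'x$ on $\mathcal X_0$. The *cap probabilities* are

$$v^\pm(t)=P\{|\beta'X-u_\pm|\le t\}.$$

We say that $\beta$ has *cap exponent* $\nu$ if, as $t\downarrow0$, both are at least a constant times $t^\nu$ and one of them is $O(t^\nu)$. Under (A2), necessarily $\nu\ge1$.

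**Theorem 3 (Uniform Rate).** *Fix $d=\bar k$, a design satisfying (A2), and an index $\beta$ with cap exponent $\nu$. Constants may depend on these and on $s$.*

1. *Under (A3), for every $g\in\mathcal H^s$, with probability at least $1-1/n$,*
$$\|\hat Q-q\|_\infty\le C(\log n/n)^{s/(2s+\nu)}.$$
*At any confidence level $1-n^{-a}$, this order cannot be improved uniformly over $\mathcal H^s$ in the Gaussian submodel.*
2. *Let $\nu>1$. There is an estimator, using $\mathcal X_0,s,L,\nu$ but not $\beta$, whose uniform error is $O_p(n^{-s/(2s+\nu)})$ at each fixed law satisfying (A3) with $g\in\mathcal H^s$ and $q$ nonconstant.*
3. *For every sequence of estimators $\tilde Q$, even one that uses $\beta$, there is a fixed $g\in\mathcal H^s$, with $q$ nonconstant, such that in the Gaussian submodel*
$$\limsup_{n\to\infty}P\big\{\|\tilde Q-q\|_\infty\ge c\,n^{-s/(2s+\nu)}\big\}\ge1/4.$$

Part 3 concerns a single law, so it applies directly to $O_p$ statements such as (1). The next result needs no convexity and no lower bound on the density.

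**Theorem 4 (Limit over All Designs).** *Let $X$ have a bounded density and compact support, with $R$ large enough that $\|X\|\le R$. Fix a set $\mathcal A$ of $d^*$ coordinates. For almost every unit vector $\beta$ supported on $\mathcal A$,*

$$v^+(t)=O\big(t^{(d^*+1)/2}\big),$$

*and the conclusion of Theorem 3(3) holds with $\nu=(d^*+1)/2$.*

Finally, let $d$ grow. Define the *effect* of variable $j$ as the supremum of $|q(x)-q(y)|$ over $x,y\in\mathcal X_0$ that differ only in coordinate $j$.

**Theorem 5 (Model Selection Consistency).** *Assume (A2) with $\mathcal X_0=[0,1]^d$, let $\Lambda\le n$, and put $r_n=(\Lambda/n)^{s/(2s+d^*)}$.*

1. *Assume (A1), (A3) and $g\in\mathcal H^s$. With probability at least $1-1/n$, we have $\|\hat Q-q\|_\infty\le Cr_n$, and also $\hat{\mathcal A}=\mathcal A$ provided every relevant variable has effect greater than $Cr_n$.*
2. *Let $d^*\le\bar k$, $d^*<d$ and $a>0$. There is $c>0$, depending also on $a$ and $s$, with the following property. Consider the Gaussian submodel with $g\in\mathcal H^s$ and $d^*$ relevant variables, each with effect at least $cr_n$. For large $n$, every procedure has worst-case probability greater than $n^{-a}$ of failing to select $\mathcal A$, and likewise of having uniform error at least $cr_n/2$. If $d\ge n^a$, both worst-case probabilities tend to one.*

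**Remark 2.** Let $d$ be fixed and $\bar k=d$. On a compact subset of the interior of $\mathcal X_0$ we have $\mu_\beta(x,h)\asymp h$. Theorems 1 and 2 then give the rate $(\log n/n)^{s/(2s+1)}$, whatever $d^*$ is.

**Remark 3.** Christou and Akritas also suggest preceding the quantile fit by sufficient dimension reduction. In the Gaussian submodel, $Y$ is independent of $X$ given $\beta'X$, and Theorems 2–4 allow $\beta$ to be known. Even exact dimension reduction therefore cannot beat these bounds.

## 3 Examples

In each example $d$ is fixed, and $X$ has a density bounded above and below on the stated body.

| Support | Cap exponent $\nu$ | Comparison with (1) |
|---|---|---|
| Cube | $d^*$ | The exponent is optimal |
| Rounded cube | $(d^*+1)/2$ | Polynomial improvement if $d^*\ge2$ |
| Euclidean ball | $(d+1)/2$ | (1) is unattainable if $d^*<(d+1)/2$ |
| $\ell_1$ ball, unique largest $\lvert\beta_j\rvert$ | $d$ | (1) is unattainable if $d^*<d$ |

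**Example 1.** On $[0,1]^d$, a shallow cap is the product of a simplex and a cube. Its volume is $t^{d^*}/(d^*!\prod_{j\in\mathcal A}|\beta_j|)$, so $\nu=d^*$.

This is the design of the first two simulations of Christou and Akritas. For their index, proportional to $(1,2,0,0,0)'$, and links of smoothness $s=2$, the optimal exponent is $1/3$ rather than $2/5$. When $d^*\ge2$, Theorem 3 shows that the logarithm in (1) can be removed and that no further gain is possible. The logarithm is necessary at polynomial confidence levels.

**Example 2.** Let $\mathcal X_0=\{z+y:z\in[-1,1]^d,\ \|y\|\le1\}$, so that $u_+=\|\beta\|_1+1$.

The cap of depth $t$ contains all $z+y$ such that $z_j=\operatorname{sign}\beta_j$ for $j\in\mathcal A$, $y$ is supported on $\mathcal A$, and $\beta'y\ge1-t$. These points have volume of order $t^{(d^*+1)/2}$.

Conversely, any $z+y$ in the cap has $|z_j-\operatorname{sign}\beta_j|\le t/|\beta_j|$ for $j\in\mathcal A$, and $\|y-\beta\|^2\le2t$. Its relevant coordinates therefore lie in a ball of radius $O(\sqrt t)$ and a slab of width $t$. Hence $\nu=(d^*+1)/2$ for every $\beta$. This one design attains the limit in Theorem 4 for all $d^*$ at once.

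**Example 3.** A cap of the Euclidean ball has volume of order $t^{(d+1)/2}$. For the $\ell_1$ ball, when the largest $|\beta_j|$ is unique, shallow caps are dilates of one pyramid at a vertex and have volume of order $t^d$.

In the latter case, knowing both the relevant variables and the index leaves the exponent of a fully nonparametric fit. These examples lie outside the usual conditions for local polynomial fitting, because for $d^*<d$ the density of $X_{\mathcal A}$ vanishes at the boundary.

## 4 Conclusions

- Under (A1)–(A3), an unknown index and unknown heteroscedasticity cost only a constant factor relative to $\rho_n$, at every point of the support.
- On a cube, variable selection improves the uniform exponent, and the single index structure adds nothing to it.
- Over bounded, compactly supported covariate densities, the best effective dimension for a generic index is $(d^*+1)/2$.
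- The upper bounds require a Lipschitz link, and no efficient algorithm is claimed. The logarithm is removed only at fixed laws. We have not shown that it can be removed uniformly over $\mathcal H^s$ at a fixed confidence level.

## Appendix: Proofs

### A.1 The Midpoint Lemma

Write $|B|$ for volume. The lemma below replaces the kernel comparison of Goldenshluger and Lepski (2009). Its proof uses a Boolean sum of projections, as in Gordon (1971).

**Lemma 1.** *Let $K\subset[-\kappa,\kappa]^m$ be a convex body and $x\in K$. For $j=1,2$, let $g_j\in\mathcal G$, let $b_j$ be a unit vector, and let $\Delta_j\subset K$ be a nondegenerate simplex containing $x$ on which $|b_j'(y-x)|\le h_j$. Put $D(y)=g_2(b_2'y)-g_1(b_1'y)$, and let $w$ be measurable with $0<w_0\le w\le1/w_0$.*

*There are $\eta_0,C>0$, depending only on $m,\ell,w_0$, with the following property. Suppose that*

$$\Big|\int_{B\cap H}wD\Big|\le\eta_0\int_B|D|+\sigma|B|\tag{2}$$

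*for every closed halfspace $H$ and every $B=(v+\Delta_j)/2$ with $v\in K$, $j=1,2$. Then*

$$|D(x)|\le C\{\sigma+\omega_{g_1}(h_1)+\omega_{g_2}(h_2)\}.$$

**Proof.** Give each simplex its uniform probability measure. Let $\|\cdot\|$ denote the $L^2$ norm in the free variables, and put $\omega=\omega_{g_1}(h_1)+\omega_{g_2}(h_2)$. For $(y,z)\in\Delta_1\times\Delta_2$, set

$$G(y,z)=D\Big(\frac{y+z}2\Big),\qquad W(y,z)=(wD)\Big(\frac{y+z}2\Big).$$

Let $\Pi_1$ act in $y$ as the orthogonal projection onto polynomials of degree at most $\ell$ in $b_1'y$. Define $\Pi_2$ in the same way using $b_2'z$. The two projections commute.

Map a simplex affinely onto the standard one. Equivalence of norms then shows that polynomials of degree at most $\ell$ satisfy $\sup|p|\le C_0\|p\|$, with $C_0=C_0(m,\ell)$. Hence $\sup|\Pi_jf|\le C_0\|f\|$ in the variable concerned.

*Approximation.* For fixed $z$, the argument $b_1'(y+z)/2$ ranges over an interval of length at most $h_1$. Applying $I-\Pi_1$ to $g_1(b_1'(y+z)/2)$ therefore leaves at most $(1+C_0)\omega_{g_1}(h_1)$. The same holds for $g_2$ and $\Pi_2$. Thus

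$$\mathcal E=(I-\Pi_1)(I-\Pi_2)G\quad\text{satisfies}\quad\sup|\mathcal E|\le(1+C_0)^2\omega.\tag{3}$$

*Use of (2).* A polynomial of degree at most $\ell$ on $[u_0,u_1]$ can be written as

$$p(u)=p(u_0)+\int_{u_0}^{u_1}p'(t)I\{u\ge t\}\,dt,\qquad\text{with }\int_{u_0}^{u_1}|p'|\le2\ell\sup|p|.$$

Apply (2) with $B=(z+\Delta_1)/2$, and take the supremum over polynomials in $b_1'y$ of unit norm. With $C_1=(2\ell+1)C_0$, this gives

$$\|\Pi_1W(\cdot,z)\|\le C_1\{\eta_0\|G(\cdot,z)\|+\sigma\}\qquad\text{for every }z\in\Delta_2.\tag{4}$$

The symmetric statement holds for $\Pi_2$. Choose $\eta_0=w_0/(4C_1)$.

*The product of the simplices.* For any orthogonal projection $\Pi$,

$$w_0\|G\|^2\le\langle W,G\rangle=\langle\Pi W,G\rangle+\langle W,(I-\Pi)G\rangle.$$

Since $\|W\|\le\|G\|/w_0$, it follows that

$$w_0\|G\|\le\|\Pi W\|+w_0^{-1}\|(I-\Pi)G\|.\tag{5}$$

Take $\Pi=\Pi_1+(I-\Pi_1)\Pi_2$, so that $(I-\Pi)G=\mathcal E$. By (4), $\|\Pi W\|\le2C_1(\eta_0\|G\|+\sigma)$. Now (3) and (5) give $\|G\|\le C(\sigma+\omega)$.

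*The sections through $x$.* We have

$$(I-\Pi_1)G(\cdot,x)=\mathcal E(\cdot,x)+(I-\Pi_1)\big[(\Pi_2G)(\cdot,x)\big].$$

The last term has norm at most $C_0\|G\|$. Inequality (5) also holds on the section $z=x$, with $\Pi=\Pi_1$. Together with (4), it gives $\|G(\cdot,x)\|\le C(\sigma+\omega)$. By symmetry, the same bound holds for $\|G(x,\cdot)\|$.

*The point $x$.* Finally,

$$D(x)=G(x,x)=(\Pi_1G+\Pi_2G-\Pi_1\Pi_2G+\mathcal E)(x,x).$$

Its absolute value is at most $C_0\|G(\cdot,x)\|+C_0\|G(x,\cdot)\|+C_0^2\|G\|+\sup|\mathcal E|$. ∎

### A.2 Proof of Theorem 1

Write $P(B)=P(X\in B)$.

**Lemma 2.** *Under (A1)–(A3), there is an event $\Omega_n$ of probability at least $1-1/n$ on which:*

1. *The true pair is accepted.*
2. *$c\{nP(B)+\Lambda\}\le N(B)+\Lambda\le C\{nP(B)+\Lambda\}$ for all $B\in\mathcal C$.*
3. *For every accepted pair, with $D(x)=\tilde g(b'x)-q(x)$, all $B\in\mathcal C$ and all $\eta,\sigma\in(0,1]$,*

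$$\big|\mathbb E\,I_B(X)\{F(D(X)|X)-\tau\}\big|\le\eta\,\mathbb E\,I_B(X)|D(X)|+\frac C\eta\Big\{\sigma P(B)+\frac\Lambda{n\sigma}\Big\}.\tag{6}$$

**Proof.** By Sauer's lemma, $\mathcal C$ picks out at most $d^m(n+1)^{(m+1)(m+2)}$ subsets of $n$ points. Given the design, the variables $I\{\epsilon_i\le0\}$ are iid Bernoulli$(\tau)$. By Hoeffding's inequality, claim 1 fails with probability at most $2(nd)^{-2(m+2)}\le1/(2n)$.

We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Let $P_n$ be the empirical measure. Suppose a class of events picks out at most $e^V$ subsets of any $2n$ points, and put $\xi=(V+t)/n$. With probability at least $1-8e^{-t}$, every event $E$ in the class satisfies

$$PE-P_nE\le2\sqrt{\xi PE},\qquad P_nE-PE\le2\sqrt{\xi P_nE}.$$

Consequently,

$$|P_nE-PE|\le\eta PE+5\xi/\eta\qquad\text{for all }\eta\in(0,1].\tag{7}$$

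First apply this to the events $\{X\in B\}$ and $\{X\in B,\epsilon\le0\}$, for which $V\le C\Lambda$.

Next, for each dyadic $\sigma\in[1/(2n),1]$, take a uniform $\sigma$-net $\mathcal F_\sigma$ of the functions $\tilde g(b'\cdot)$. Since the links are Lipschitz and the indices sparse, we can arrange $\log|\mathcal F_\sigma|\le C(\sigma^{-1}+\Lambda)$. Apply (7) to the events

$$\{X\in B,\ q(X)<Y\le u(X)\},\qquad\{X\in B,\ u(X)<Y\le q(X)\},\tag{8}$$

where $u=f\pm\sigma$ and $f\in\mathcal F_\sigma$. Here $V\le C\Lambda/\sigma$.

With $t$ a large multiple of $\Lambda$, all these inequalities hold together with probability at least $1-1/(2n)$. Taking $\eta=1/2$ in (7) gives claim 2.

For claim 3, it suffices to treat dyadic $\sigma$ in the above range, because (6) is trivial for $\sigma<1/n$. Put

$$M_n(u)=P_n\big[I_B(X)(I\{Y\le u(X)\}-\tau)\big],$$

and let $M(u)$ be its population version. Write $\tilde q=\tilde g(b'\cdot)$, and choose $f\in\mathcal F_\sigma$ within $\sigma$ of $\tilde q$.

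For $u=f\pm\sigma$, the two events in (8) have total probability at most $\kappa\mathbb E I_B|D|+2\kappa\sigma P(B)$. Apply (7) to them with $\eta/\kappa$ in place of $\eta$. Apply it to $\{X\in B\}$ and $\{X\in B,\epsilon\le0\}$ with $\sigma$ in place of $\eta$. This bounds $|M_n(u)-M(u)|$ by the right side of (6).

Monotonicity and (A3) give

$$M_n(f-\sigma)\le M_n(\tilde q)\le M_n(f+\sigma),\qquad|M(f\pm\sigma)-M(\tilde q)|\le2\kappa\sigma P(B).$$

Acceptance and claim 2 give $|M_n(\tilde q)|\le C\{\sigma P(B)+\Lambda/(n\sigma)\}$. Combining these bounds proves (6). ∎

**Lemma 3.** *On $\Omega_n$, every accepted pair satisfies*

$$|\tilde g(b'x)-q(x)|\le C\{\rho_n(x;g,\beta)+\rho_n(x;\tilde g,b)\}\qquad\text{for all }x\in\mathcal X_0.$$

**Proof.** Work in a set $T$ of $m$ coordinates containing the supports of $b_1=\beta$ and $b_2=b$. Fix $h_1,h_2>0$ and put

$$\sigma^2=\max_{j}\frac{\Lambda}{n\mu_{b_j}(x,h_j)}.$$

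Since $|D|\le2L$, we may assume $\sigma\le1$.

Let $S_j=\{y\in K_T:|b_j'(y-x)|\le h_j\}$. Choose a simplex $\Delta_j\subset S_j$ of largest volume among those with $x$ as a vertex. By Cramer's rule, every vector in $S_j-x$ is a combination of the edges at $x$ with coefficients in $[-1,1]$. Hence $|S_j|\le2^mm!\,|\Delta_j|$. Every $B=(v+\Delta_j)/2$ with $v\in K_T$ lies in $K_T$, and so

$$P(B)\ge c\mu_{b_j}(x,h_j)\ge c\Lambda/(n\sigma^2).\tag{9}$$

By (A3), the ratio $\{F(t|x)-\tau\}/t$ is bounded above and below by positive constants for $0<|t|\le2L$. Average over the coordinates outside $T$ and use (A2). The left side of (6) then takes the form $|\int_BwD|$, with $w$ bounded above and below by positive constants.

A simplex intersected with a halfspace belongs to $\mathcal C$. Apply (6) to $B\cap H$ with $\eta=\min(1,\eta_0/\kappa)$, and use (9). This gives (2), with $C\sigma$ in place of $\sigma$. Apply Lemma 1 and take the infimum over $h_1$ and $h_2$. ∎

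**Proof of Theorem 1.** Define $\hat\rho_n$ like $\rho_n$, with $N_b(x,h)$ replacing $n\mu_b(x,h)$. By Lemma 2(2), $\min(1,\hat\rho_n)$ and $\min(1,\rho_n)$ are within constant factors of each other.

The true pair is accepted, so the pair chosen at $x$ satisfies $\hat\rho_n(x;\tilde g,b)\le2\hat\rho_n(x;g,\beta)$. Hence $\min\{1,\rho_n(x;\tilde g,b)\}\le C\rho_n(x;g,\beta)$. Lemma 3 and the bound $|D|\le2L$ finish the proof. ∎

### A.3 Proof of Theorem 2

Fix a smooth function $\phi$ supported on $[-1,1]$, with $0\le\phi\le1=\phi(0)$. For $h\le1$ and small $\gamma$, every translate of $\gamma h^s\phi(\cdot/h)$ belongs to $\mathcal H^s$.

In the Gaussian submodel, consider quantile functions with $|q_1-q_0|\le1$, and let $P_1,P_0$ be the laws of the sample. The likelihood ratio has second moment $[\mathbb E\exp\{(q_1-q_0)^2(X)\}]^n$ under $P_0$. As in Brown and Low (1996), the Cauchy–Schwarz inequality gives, for every event $E$,

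$$P_1(E)^2\le P_0(E)\exp\{2n\,\mathbb E(q_1-q_0)^2(X)\}.\tag{10}$$

Take $q_0=0$ and $g_1(u)=\gamma h_n^s\phi((u-\beta'x)/h_n)$, with $\gamma^2\le\min(1,a/4)$. Then $n\mathbb Eq_1^2\le\gamma^2\log n$.

Put $c=\gamma/2$. The events that the estimate is within distance less than $ch_n^s$ of $q_0(x)$ and of $q_1(x)$ are disjoint. The second therefore has $P_0$-probability at most $n^{-a}$. By (10), its $P_1$-probability is at most $n^{-a/4}$. ∎

### A.4 Proof of Theorem 3

**Part 1.** Let $u\in(u_-,u_+)$ be at distance $t$ from the nearer endpoint, and let $u'$ lie between $u$ and that endpoint. Contract the section $\mathcal X_0\cap\{\beta'x=u'\}$ toward a point of $\mathcal X_0$ at the opposite endpoint. The section at $u$ contains such a copy, with ratio at least $1/2$.

Averaging over $u'$ and using (A2), we find that

$$\text{the density of }\beta'X\text{ at }u\text{ is at least }c\min_\pm v^\pm(t)/t\ge ct^{\nu-1}.\tag{11}$$

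Thus $\mu_\beta(x,h)\ge ch^\nu$ for all $x\in\mathcal X_0$ and $h\le1$. The upper bound follows from Theorem 1 with $h=(\log n/n)^{1/(2s+\nu)}$. For the lower bound, apply Theorem 2 at an extreme point whose cap probability is $O(t^\nu)$.

**Part 2.** Put $\delta_n=(\log n/n)^{s/(2s+1)}$ and $h=n^{-1/(2s+\nu)}$. Since $\nu>1$ and $s\ge1$, we have $\delta_n=o(h^s)$ and $h^s\le h$. Constants in this part may depend on the fixed law.

*The index.* From the first half of the sample, take any accepted pair $(\tilde g,b)$ with $\tilde g\in\mathcal H^s$. Choose a ball of radius $3r$ in $\mathcal X_0$, with centre $x_*$, such that $g$ is nonconstant on $J_*=[\beta'x_*-r,\beta'x_*+r]$.

On the concentric ball of radius $2r$, every unit vector $b$ has $\mu_b(x,t)\ge ct$ for $t\le r$. By Lemma 3, $|\tilde g(b'x)-q(x)|\le C\delta_n$ on that ball, with probability tending to one.

Let $\theta=\|\beta-(\beta'b)b\|$. If $\theta>0$, the unit vector $e=\{\beta-(\beta'b)b\}/\theta$ satisfies $b'e=0$ and $\beta'e=\theta$. Moving along $e$ leaves $\tilde g(b'x)$ unchanged, so

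$$|g(u+t\theta)-g(u)|\le2C\delta_n\qquad(u\in J_*,\ |t|\le r).$$

The oscillation of $g$ on $J_*$ is therefore at most $2C\delta_n\lceil2/\theta\rceil$, which forces $\theta=O(\delta_n)$. After reflecting $(g,\beta)$ if necessary, $\|b-\beta\|=O(\delta_n)$. In particular, $\|q-g(b'\cdot)\|_\infty\le h^s$ for large $n$.

*The link.* Condition on the first half. Divide the range $J$ of $b'x$ on $\mathcal X_0$ into equal cells of length between $h$ and $2h$. On the second half, let $\Gamma(f)$ be the largest absolute cell average of $I\{Y_i\le f(b'X_i)\}-\tau$, with empty cells ignored. Choose $\bar g\in\mathcal H^s$ minimizing $\Gamma$ to within $h^s$. The estimator is $\bar g(b'x)$.

Since $\|b-\beta\|=o(h)$, the value $b'X$ falls in a cell whenever $\beta'X$ falls in its middle half. By (11), the $j$th cell from the nearer end has expected count at least $cj^{\nu-1}h^{-2s}$. By Chernoff's bound, all counts exceed half their means with probability tending to one.

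Fix $t\ge1$ and put $M=\kappa(\kappa+2t+2)$. Consider the cell frequencies of $\{\epsilon_i\le z\}$ for $z\in\{\pm h^s,\pm Mh^s\}$. By Hoeffding's inequality, they are all within $th^s$ of their means given the design, except with probability at most

$$C\sum_{j\ge1}\exp(-ct^2j^{\nu-1})+o(1).$$

Because $\nu>1$, the sum tends to zero as $t\to\infty$. When the frequencies obey these bounds, $\Gamma(g)\le(\kappa+t)h^s$, and hence $\Gamma(\bar g)\le(\kappa+t+1)h^s$.

Suppose $|\bar g-g|\ge(M+1)h^s$ throughout a cell. The difference then has constant sign there, and for large $n$, (A3) gives

$$\Gamma(\bar g)\ge(M/\kappa-t)h^s=(\kappa+t+2)h^s,$$

a contradiction. So every cell contains a point at which $|\bar g-g|<(M+1)h^s$.

Take any interval in $J$ of length $16\ell^2h$. On it, $\bar g-g$ is within $Ch^s$ of a polynomial $p$ of degree at most $\ell$. Markov's polynomial inequality gives $|p'|\le\sup|p|/(8h)$ on this interval. Therefore $|p|\ge\sup|p|/2$ on a subinterval of length $4h$, and that subinterval contains a cell. Hence $\sup|p|\le C(M+1)h^s$. It follows that $\|\bar g(b'\cdot)-q\|_\infty=O_p(h^s)$.

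**Part 3.** We use only that $X$ has a density and compact support, and that one cap probability, say $v^+(t)$, is $O(t^\nu)$. The passage to a single link by random signs follows Antos, Györfi and Kohler (2000).

Since $\beta'X$ has no atoms, there are small $t_j>0$ with $t_{j+1}\le t_j/4$ such that $u_+-t_j$ lies in its support. For signs $\zeta_j=\pm1$, put

$$g_\zeta(u)=\gamma\sum_{j\ge1}\zeta_jt_j^s\,\phi\Big(\frac{2(u-u_++t_j)}{t_j}\Big).$$

The bumps have disjoint supports, so $g_\zeta\in\mathcal H^s$ for small $\gamma$. The corresponding quantile function is nonconstant on $\mathcal X_0$.

Let $n_j=\lceil t_j^{-(2s+\nu)}\rceil$. Flipping $\zeta_j$ changes $q$ by $2\gamma t_j^s$ at a point of $\mathcal X_0$. For samples of size $n_j$, the Kullback–Leibler divergence between the two laws is at most

$$2\gamma^2n_jt_j^{2s}\,v^+(3t_j/2)\le1/2$$

when $\gamma$ is small. By Pinsker's inequality, their total variation distance is at most $1/2$.

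Let $p_j(\zeta)$ be the probability, at sample size $n_j$, that $\|\tilde Q-q\|_\infty\ge\gamma t_j^s$. For independent uniform signs, $\mathbb Ep_j(\zeta)\ge1/4$. The reverse Fatou lemma yields a $\zeta$ with $\limsup_jp_j(\zeta)\ge1/4$. Since $t_j^s\ge n_j^{-s/(2s+\nu)}$, the claim follows. ∎

### A.5 Proof of Theorem 4

Work in $\mathbb R^{\mathcal A}$, where $X_{\mathcal A}$ has a bounded density and compact support $K$. The function $\psi(b)=\max_{x\in K}b'x$ is convex and positively homogeneous.

Alexandrov's theorem states that a finite convex function has a second-order Taylor expansion at almost every point (Evans and Gariepy, 1992, Section 6.4). By homogeneity, for almost every unit $\beta$ there are a vector $z$ and a constant $M$ with

$$\psi(\beta+v)\le\psi(\beta)+z'v+M\|v\|^2\qquad\text{for all small }v.$$

If $x\in K$ and $\beta'x\ge\psi(\beta)-t$, it follows that $v'(x-z)\le t+M\|v\|^2$. Taking $v$ of length $\sqrt t$ in the direction of $x-z$ gives $\|x-z\|\le(1+M)\sqrt t$.

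The cap thus lies in a ball of radius $O(\sqrt t)$ and a slab of width $t$. Its probability is $O(t\cdot t^{(d^*-1)/2})$. The proof of Theorem 3(3) now applies. ∎

### A.6 Proof of Theorem 5

Put $k=d^*$ and $h=(\Lambda/n)^{1/(2s+k)}\le1$, so that $r_n=h^s$.

**Part 1.** Let $b$ have at most $k$ nonzero entries. The slab $\{y:|b'(y-x)|\le h\}$ contains every point of the cube that is within $h/\sqrt k$ of $x$ in those coordinates. Hence $\mu_b(x,h)\ge ch^k$, and $\rho_n(x;\tilde g,b)\le Cr_n$ for all $\tilde g\in\mathcal H^s$. Theorem 1 gives the uniform bound.

On $\Omega_n$ the true pair is accepted, so $|\hat{\mathcal A}|\le k$. By Lemma 3, the pair defining $\hat{\mathcal A}$ is uniformly within $Cr_n$ of $q$. Every variable outside $\hat{\mathcal A}$ therefore has effect at most $2Cr_n$. Under the stated condition, with the constant enlarged, $\mathcal A\subset\hat{\mathcal A}$, and the two sets are equal.

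**Part 2.** For $i=k,\dots,d$, let

$$q_i(x)=\gamma h^s\,\phi\Big(\frac{x_1+\dots+x_{k-1}+x_i}{h}\Big).$$

For small $\gamma$, these are single index functions with links in $\mathcal H^s$ and distinct sets of $k$ relevant variables. Evaluating at the origin and at the coordinate vectors shows that each relevant variable has effect $\gamma r_n$, and that $\|q_i-q_{i'}\|_\infty\ge\gamma r_n$ for $i\ne i'$. Put $c=\gamma$. For either task, the events of success under the different laws are then disjoint.

By (A2), $n\mathbb E(q_i-q_k)^2\le2\kappa\gamma^2\Lambda$. Let $\pi$ be the largest failure probability over this family. For some $i>k$, the event of success under $q_i$ has probability at most $\pi/(d-k)\le(k+1)\pi/d$ under $q_k$. Inequality (10) gives

$$(1-\pi)^2\le(k+1)\,\pi\,d^{-1}(nd)^{4\kappa\gamma^2}.$$

Choose $\gamma$ so that $4\kappa\gamma^2\le a/(2+2a)$. If $\pi\le n^{-a}$, both $\pi$ and the right side tend to zero uniformly in $d$, which is impossible for large $n$. If $d\ge n^a$, the right side is at most $(k+1)d^{-1/2}$, so $\pi\to1$. ∎
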